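# Revisiting the projection dimension of linear self-attention for images and audio

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Self-attention can be made linear by projecting the $n$ keys and values to $k$ rows. Verma (2021) combined this with a softmax over positions that does not involve the queries, argued that $k$ need not grow with $n$, and proposed the method for images and audio. In this paper I ask how large $k$ must be on such signals, and answer the question for Gaussian inputs. For any covariance with constant diagonal, the least error of any projection and decoder is governed by the eigenvalue tail of one matrix. For the $1/f$ spectra that model audio and images, there is a transition when the key scale $\beta$ crosses 1. Below it, the least mean squared error is $k^{-\tau(\beta)+o(1)}$ uniformly in $n$, with $\tau$ explicit. Average pooling with one added bias attains this rate, while Gaussian projections need $k$ of order $\log n$ even for fixed accuracy. Above the transition, every projection needs $k$ proportional to $n$.*

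## 1. Introduction and related work

Linformer (Wang et al., 2020) shortens the keys $K$ and values $V$ with $k\times n$ matrices $E,F$. Verma (2021) applies these projections to a product of two softmaxes, a factorization also used by Shen et al. (2021):

$$\operatorname{softmax}(Q)\operatorname{softmax}(K^T)V\ \approx\ \operatorname{softmax}(Q)\operatorname{softmax}((EK)^T)FV .$$

He argues that Gaussian projections work with $k=O(\log n)$, and then with $k$ independent of $n$. He names images and audio as applications.

These signals have a characteristic spectrum. Power decays roughly like $1/f$ for loudness and pitch (Voss & Clarke, 1975) and like $1/f^2$ for natural images (Field, 1987). In both cases every octave carries the same energy, so no fixed number of components captures a fixed share of the variance as the resolution grows. However, the key softmax above acts on a single channel of the signal. For a Gaussian signal it is a normalized Gaussian multiplicative chaos, and this lets us determine whether it can be compressed. Put

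$$\tau=\tau(\beta)=\begin{cases}1-2\beta^2,&0<\beta^2\le 1/3,\\[2pt] \dfrac{(1-\beta^2)^2}{4\beta^2},&1/3\le\beta^2<1.\end{cases}$$

| Key scale | Projection | Decoder | Mean squared error | Theorem |
|---|---|---|---|---|
| $\beta<1$ | any | any | at least $k^{-\tau-o(1)}$ | 2 |
| $\beta<1$ | average pooling | softmax plus a bias | at most $k^{-\tau+o(1)}$ | 3 |
| $\beta<1$ | Gaussian | best | $(k/\log(n/k))^{-\tau+o(1)}$ | 4 |
| $\beta>1$ | any with $k\le cn$ | any | at least $c\log(n/k)$ | 5 |

**Table 1:** Error for $1/f$ keys of variance $2\beta^2\log n+O(1)$. The lower bounds assume that the value channel is not a multiple of the key channel.

Behind the table is Theorem 1, which needs no spectral assumption. For bounded key variance, it shows that projecting the keys inside the softmax as well as the values costs only logarithmic factors more than projecting the values alone.

Recent work on attention coresets and cache compression (Liberty et al., 2026; Haverbeck et al., 2026) studies summaries chosen after seeing the input. The worst-case coreset bounds are exponential in the largest score, which makes them polynomial in $n$ here. I know of no earlier matching bounds for fixed projections on these signals.

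The matrix in Theorem 1 is the active subspace matrix of Constantine et al. (2014). Their Poincaré argument gives an upper bound for approximating a function, here the log-partition function. We obtain two-sided bounds for the attention output. The number $\tau$ is the annealed participation exponent predicted by Fyodorov (2009) and established by Wong (2017). What is new is that it is the optimal compression rate of attention.

## 2. Background

**Context matrix:** Only $\operatorname{softmax}(K^T)V$ is affected by the projection, so we study one of its entries. Upper bounds pass to the whole head, up to a factor of its width, because $\operatorname{softmax}(Q)$ is stochastic.

Let the input $X$ have independent, identically distributed centered Gaussian columns, and let $K=XW^K$ and $V=XW^V$. Fix a key column $x\sim N(0,\Sigma)$, where $\Sigma$ has constant diagonal $\sigma^2$. After rescaling, a value column is

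$$v=\rho x+\bar\rho x',\qquad \rho^2+\bar\rho^2=1,$$

where $x'$ is an independent copy of $x$. The entry and its error are

$$O=w\cdot v,\qquad w=\operatorname{softmax}(x),\qquad \operatorname{err}(E)=\inf_f\mathbb E\,(O-f(EX))^2 .$$

The decoder $f$ is arbitrary, and $E$ may be tuned to the law of $X$. By independence, only $Ex$ and $Ex'$ matter. Two different projections can be stacked at the price of doubling $k$. Ordinary attention with a fixed query $q$ is the case $x=Kq$.

**Gibbs notation:** Write $x=Ag$ and $x'=Ag'$, where $A=\Sigma^{1/2}$ has rows $a_t$ and $g,g'$ are standard Gaussian vectors. Define

$$\Lambda(g)=\log\sum_t e^{a_t\cdot g},\qquad \nabla\Lambda=Aw,\qquad \Gamma=A\,\mathbb E[ww^T]\,A .$$

Brackets $\langle\cdot\rangle$ average over positions $s,t$ drawn independently from $w$. The overlap is $R=a_s\cdot a_t$, and $\|R\|_r=(\mathbb E\langle|R|^r\rangle)^{1/r}\le\sigma^2$.

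Let $P$ be the orthogonal projection onto the row space of $EA$. Knowing $Ex$ is the same as knowing $Pg$. Put

$$T(E)=\operatorname{tr}((I-P)\Gamma),\qquad T_k=\sum_{i>k}\lambda_i(\Gamma),$$

with the eigenvalues in decreasing order. By Ky Fan's principle, $T_k$ is the minimum of $T(E)$ over matrices with $k$ rows. It is attained by $E=U^TA^+$, where $U$ holds the top $k$ eigenvectors of $\Gamma$ and $A^+$ is the pseudoinverse.

**Hermite expansion:** Let $F_m$ be the degree $m$ Hermite component of a function $F(g)$. The operator $\mathcal N=g\cdot\nabla-\Delta$ multiplies $F_m$ by $m$. With Hilbert–Schmidt norms on tensors,

$$\mathbb E\|\nabla^rF\|^2=\sum_m m(m-1)\cdots(m-r+1)\|F_m\|_2^2. \tag{1}$$

We also use a form of Markov's inequality. If $Z\ge0$, $r\ge2$ and $\|Z\|_r\le M/3$, then

$$\mathbb E[Z^2;Z>M]\le M^2e^{-r},\qquad \mathbb E[Z;Z>M]\le Me^{-r}. \tag{2}$$

**$1/f$ signals:** Take $D=1$ for audio and $D=2$ for images. The positions form the grid of mesh $1/N$ on the torus $\mathbb T=\mathbb R^D/\mathbb Z^D$, with $N=2^J$ and $n=N^D$. Frequencies $\xi\in(\mathbb Z/N)^D$ are identified with their shortest representatives. Let

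$$\Sigma_{st}=\sum_\xi p(\xi)e^{2\pi i\xi\cdot(s-t)},\qquad p(0)=0,\qquad p(\xi)=\frac{2\beta^2}{\omega_D|\xi|^D},$$

where $\omega_D$ is the volume of the unit ball. Then

$$\Sigma_{st}=L(s,t)+O(1),\qquad L(s,t)=2D\beta^2\log\frac1{|s-t|\vee N^{-1}}. \tag{3}$$

Indeed, frequencies below $1/|s-t|$ give the logarithm. By summation by parts, each higher smooth dyadic band $|\xi|\asymp2^j$ contributes $O(2^{-j}/|s-t|)$.

**Boxes and Fourier sums:** Let $\mathcal D_j$ be the set of half-open dyadic boxes $B$ of side $2^{-j}$ and volume $|B|=2^{-jD}$. For a measure $\nu$ on $\mathbb T$, set

$$\hat\nu(\xi)=\int e^{2\pi i\xi\cdot t}\,d\nu(t),\qquad S_j(\nu)=\sum_{B\in\mathcal D_j}|\nu|(B)^2 .$$

For measures on the grid, $|A\nu|^2=\sum_\xi p(\xi)|\hat\nu(\xi)|^2$. We need the standard estimate

$$2^{-jD}\sum_{\xi\in\mathbb Z^D,\ \|\xi\|_\infty<2^j}|\hat\nu(\xi)|^2\ \begin{cases}\le CS_j(\nu)&\text{always},\\ \ge cS_j(\nu)&\text{if }\nu\ge0.\end{cases} \tag{4}$$

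The product Fejér kernel of order $m$ is nonnegative, is at most $Cm^D\prod_l(1+m|t_l|)^{-2}$, and is at least $cm^D$ on $\|t\|_\infty\le1/(2m)$. Integrating it against $\nu\otimes\bar\nu$ with $m=2^{j+1}$ gives the upper bound. Taking $m=2^j$ and using $S_{j+1}\ge2^{-D}S_j$ gives the lower bound.

**Kahane's inequality:** For a centered Gaussian vector $z$ on the grid, let

$$\mu_z(B)=\frac1n\sum_{t\in B}e^{z_t-\mathbb Ez_t^2/2}.$$

If $\operatorname{Cov}z\le\operatorname{Cov}z'$ entrywise, then $\mathbb E\Phi(\mu_z(B))\le\mathbb E\Phi(\mu_{z'}(B))$ for every convex $\Phi$ of polynomial growth (Rhodes & Vargas, 2014, Theorem 2.1).

**Chaos moments:** Let $\beta<1$ and $q<\beta^{-2}$. Assume $\operatorname{Cov}z\le L+O(1)$ if $q\notin[0,1]$, and $\operatorname{Cov}z\ge L-O(1)$ if $q\in[0,1]$. Then, uniformly in $n$, $j\le J$ and $B\in\mathcal D_j$,

$$\mathbb E\mu_z(B)^q\le C|B|^{\zeta(q)},\qquad \zeta(q)=(1+\beta^2)q-\beta^2q^2. \tag{5}$$

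This is the usual multifractal bound. Kahane's inequality compares $z$ on $B$ with a rescaled cutoff chaos field plus an independent Gaussian constant of variance $2\beta^2\log(1/|B|)+O(1)$. The chaos has finite moments of every order $q<\beta^{-2}$ (Rhodes & Vargas, 2014, Theorems 2.11, 2.12 and 2.14).

**Extremes:** Put $h_n=2\beta\log n-\frac32\beta\log\log n$.

- Under (3), the maximum of $x-h_n$ over a box of side $1/2$ is tight (Ding, Roy & Zeitouni, 2017, Theorem 1.2).
- Let $z$ be a binary branching random walk with $n$ leaves and $N(0,2\beta^2\log2)$ steps. If $\beta>1$, then $e^{-h_n}\sum_te^{z_t}$ is tight (Madaule, 2017, Proposition 2.1).

## 3. Method

### 3.1 Proof that one spectrum determines the best projection

Here $\Sigma$ is any covariance with constant diagonal, and constants are absolute. Fix an integer $r\ge2$ and put $M_r=6(r+1)^2(1+\|R\|_r)$. For $M\ge1$, call $F$ *$(M,r)$-regular* if

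$$\sum_{m>M}m^2\|F_m\|_2^2\le M^2e^{-r}\qquad\text{and}\qquad \big\||\nabla F|^2\big\|_r\le M/12 .$$

**Lemma 1.** *For any vectors $a_t$ and any $M\ge M_r$, the function $\Lambda$ is $(M,r)$-regular. So is $\langle\phi_t\rangle$ for any fixed complex numbers with $|\phi_t|\le1$.*

*Proof.* The tensor $\nabla^r\Lambda$ is the $r$-th cumulant of $a_t$ under $w$. Likewise, $\nabla^r\langle\phi_t\rangle$ is the joint cumulant of $\phi_t$ and $r$ copies of $a_t$. Each is a sum over set partitions $\pi$ of tensor products of moments, with coefficients $\pm(|\pi|-1)!$.

The absolute coefficients count ordered partitions whose first block contains the first element, so they sum to at most $(r+1)^r$. For $l\le r$,

$$\|\langle\phi_ta_t^{\otimes l}\rangle\|^2=\langle\phi_s\bar\phi_tR^l\rangle\le\langle|R|^r\rangle^{l/r}.$$

In both cases, therefore, $\|\nabla^rF\|^2\le(r+1)^{2r}\langle|R|^r\rangle$. The same bound for one derivative gives $\||\nabla F|^2\|_r\le4\|R\|_r\le M/12$.

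The left side of (1) is now at most $(M/6)^r$. For $m>M\ge2r$, the coefficient on the right is at least $(m/2)^r\ge m^2M^{r-2}2^{-r}$. Hence the tail sum is at most $M^23^{-r}$. ∎

For real $F$, define

$$\mathcal O(F)=\rho\,(\mathcal NF-|\nabla F|^2)+\bar\rho\,g'\cdot\nabla F .$$

Since $w\cdot x=g\cdot\nabla\Lambda$ and $\Delta\Lambda=\sigma^2-|\nabla\Lambda|^2$, we have

$$O=\mathcal O(\Lambda)+\rho\sigma^2. \tag{6}$$

**Lemma 2.** *Let $F,F'$ be real and $(M,r)$-regular, and let $\eta=\sum_{1\le m\le M}\|(F-F')_m\|_2^2$. Then*

$$\mathbb E(\mathcal O(F)-\mathcal O(F'))^2\le CM^2(\eta+e^{-r}).$$

*Proof.* Put $G=F-F'$. Splitting its expansion at degree $M$ gives

$$\|\mathcal NG\|_2^2\le M^2(\eta+4e^{-r}),\qquad \mathbb E(g'\cdot\nabla G)^2=\mathbb E|\nabla G|^2\le M(\eta+4e^{-r}).$$

Let $Z=(|\nabla F|+|\nabla F'|)^2$. Then $|\nabla G|^2\le Z$ and $\|Z\|_r\le M/3$. By (2),

$$\mathbb E(|\nabla F|^2-|\nabla F'|^2)^2\le\mathbb E[|\nabla G|^2Z]\le M\,\mathbb E|\nabla G|^2+M^2e^{-r}.$$

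The three bounds together prove the lemma. ∎

**Theorem 1.** *For every $E$ and every integer $r\ge2$,*

$$\bar\rho^2\,T(E)\le\operatorname{err}(E)\le CM_r^2\,(T(E)+e^{-r}).$$

*In particular, over matrices with $k$ rows,*

$$\bar\rho^2\,T_k\le\inf_E\operatorname{err}(E)\le C(1+\sigma^2)^2\,T_k\log^4(2+1/T_k).$$

*Proof.* Give the decoder all of $g$ as well as $Pg'$. The conditional variance of $O$ is then $\bar\rho^2|(I-P)\nabla\Lambda|^2$, whose mean is $\bar\rho^2T(E)$. This proves the lower bound, and shows that it is exactly the error when only the values are projected.

For the upper bound, take $F'=\mathbb E[\Lambda\mid Pg]$. Conditional expectation contracts each Hermite component, and $\nabla F'=P\,\mathbb E[\nabla\Lambda\mid Pg]$. So $F'$ is $(M_r,r)$-regular. The Gaussian Poincaré inequality in the variables $(I-P)g$ gives $\|\Lambda-F'\|_2^2\le T(E)$. Since $\mathcal O(F')+\rho\sigma^2$ depends only on $Pg$ and $Pg'$, Lemma 2 and (6) give the upper bound.

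For the last statement, set $r=\max\{2,\lceil\log(1/T_k)\rceil\}$. If $T_k=0$, let $r\to\infty$ and read the right side as zero. ∎

### 3.2 Proof that the spectrum has a long tail for $1/f$ signals

From now on $x$ is a $1/f$ signal. In Sections 3.2–3.4 we assume $0<\beta<1$, and $\delta\in(0,\tau)$ is arbitrary. Constants may depend on $D,\beta,\delta$, but never on $n$ or $k$.

The next lemma is a version of Wong's theorem. We include a proof because we need it at every intermediate scale, and need the upper bound for a family of fields.

**Lemma 3.** *Let $0\le j\le J$.*

*(a) If $\operatorname{Cov}z\le L+O(1)$ and $w^z=\mu_z/\mu_z(\mathbb T)$, then $\mathbb ES_j(w^z)\le C2^{-jD(\tau-\delta)}$. For $s,t$ drawn independently from $w^z$, we have $\|L(s,t)\|_r\le Cr$.*

*(b) For $w=\operatorname{softmax}(x)$, we have $\mathbb ES_j(w)\ge c2^{-jD(\tau+\delta)}$.*

*Proof.* Set $q=\min\{2,(1+\beta^{-2})/2\}$ and $\alpha=1+\beta^2-2q\beta^2$. Direct calculation gives

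$$1<q<\beta^{-2},\qquad \alpha\ge0,\qquad \zeta(q)=2\alpha+q^2\beta^2=1+\tau .$$

(a) Take $q'$ slightly larger than $q$. By Hölder's inequality and (5), including the negative moments of $\mu_z(\mathbb T)$,

$$\mathbb Ew^z(B)^2\le\mathbb E\frac{\mu_z(B)^q}{\mu_z(\mathbb T)^q}\le C|B|^{q\zeta(q')/q'}\le C|B|^{1+\tau-\delta}.$$

Summing over $B\in\mathcal D_j$ proves the first claim. Also $\Pr(|s-t|\le2^{-j})\le C\,\mathbb ES_j(w^z)$, so $L(s,t)$ has an exponential tail.

(b) Fix $B\in\mathcal D_j$ and let $y$ be the average of $x$ on $B$. By (3), its variance is $V_B=2\beta^2\log(1/|B|)+O(1)$. Let $\mathbb Q$ have density $e^{qy-q^2V_B/2}$. Under $\mathbb Q$, the field is shifted by $\psi_t=q\operatorname{Cov}(x_t,y)$, where

$$e^{\psi_t}\asymp(\operatorname{dist}(t,B)\vee2^{-j})^{-2qD\beta^2}.$$

For $i\le j$, the points with $\operatorname{dist}(t,B)\vee2^{-j}\in[2^{-i},2^{1-i})$ lie in $O(1)$ boxes of $\mathcal D_i$. For $0<\theta<1$, (5) and subadditivity of $u\mapsto u^\theta$ give

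$$\mathbb E_{\mathbb Q}\,\mu_x(B)^{-\theta}\le C|B|^{-\alpha\theta-\theta^2},\qquad \mathbb E_{\mathbb Q}\,\mu_x(\mathbb T)^\theta\le C\sum_{i\le j}2^{-iD(\alpha\theta-\theta^2)}\le C|B|^{-\theta^2}.$$

By Markov's inequality, $w(B)\ge c|B|^{\alpha+2\theta}$ with $\mathbb Q$-probability at least $3/4$. The event $y\le qV_B$ has $\mathbb Q$-probability $1/2$, and on it $d\mathbb P/d\mathbb Q\ge c|B|^{q^2\beta^2}$. Therefore $\mathbb Ew(B)^2\ge c|B|^{1+\tau+4\theta}$. Take $\theta=\delta/4$ and sum over $B$. ∎

By part (a) and (3), $M_r\le Cr^3$ uniformly in $n$, although $\sigma^2$ is unbounded.

List the nonzero frequencies as $\xi_1,\dots,\xi_{n-1}$ in order of length. Put $p_i=p(\xi_i)\asymp1/i$ and $b_i=\mathbb E|\hat w(\xi_i)|^2$. By translation invariance, $\Gamma$ is diagonal in the Fourier basis, with eigenvalues $0$ and $p_ib_i$.

Lemma 3 and (4) control sums of the $b_i$. This does not yet rule out a good projection, since the sums could be carried by a few frequencies. Lemma 1 excludes that possibility.

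**Lemma 4.** *For all $1\le i,m<n$, we have $b_i\ge ci^{-\tau-\delta}$ and $b_1+\dots+b_m\le Cm^{1-\tau+\delta}$.*

*Proof.* The second bound follows from (4) and Lemma 3(a).

For the first, let $F=\hat w(\xi)$, where $2^j\le\|\xi\|_\infty<2^{j+1}$. Differentiating the softmax gives

$$|\nabla F|^2=\sum_{\xi'}p(\xi')\,|\hat w(\xi+\xi')-F\hat w(\xi')|^2 .$$

Every frequency of sup norm less than $2^j$ has the form $\xi+\xi'$ with $p(\xi')\ge c2^{-jD}$. Hence (4) gives

$$cS_j(w)\le\sum_{\xi'}p(\xi')|\hat w(\xi+\xi')|^2\le2|\nabla F|^2+2|F|^2|\nabla\Lambda|^2 .$$

Both $\mathbb E|\nabla F|^2$ and $\mathbb E[|F|^2|\nabla\Lambda|^2]$ are at most $M_r(\mathbb E|F|^2+e^{-r})$. The first bound uses Lemma 1, and the second uses (2) and $|F|\le1$. Thus

$$\mathbb E|F|^2\ge cr^{-3}\,\mathbb ES_j(w)-e^{-r}.$$

Since $S_j(w)\ge2^{-jD}$, taking $r$ to be a large constant multiple of $j+1$ makes the subtracted term at most half of the first. Lemma 3(b), applied with $\delta/2$, finishes the proof. ∎

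**Theorem 2.** *If $\beta<1$ and $1\le k\le n/4$, every $k\times n$ matrix satisfies $\operatorname{err}(E)\ge c\bar\rho^2k^{-\tau-\delta}$.*

*Proof.* By Lemma 4, $\Gamma$ has $2k$ eigenvalues that are at least $ck^{-1-\tau-\delta}$. So $T_k\ge ck^{-\tau-\delta}$, and Theorem 1 applies. ∎

### 3.3 Method to construct a projection with the optimal rate

Let $k=2^{jD}\le n$, and let $E$ average over the boxes of $\mathcal D_j$. This costs $O(n)$ operations per channel, whatever $k$ is. Let $\tilde\sigma^2$ be the variance of one box average. By (3),

$$\sigma^2-\tilde\sigma^2=2\beta^2\log(n/k)+O(1).$$

**Theorem 3.** *If $\beta<1$, average pooling satisfies*

$$\mathbb E\Big(O-\operatorname{softmax}(Ex)\cdot Ev-\rho(\sigma^2-\tilde\sigma^2)\Big)^2\le Ck^{-\tau+\delta}.$$

The only change to the head is a constant bias. The theorem also shows that the bias cannot be omitted when $\rho\ne0$.

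*Proof.* Let $\Pi$ be the $n\times n$ orthogonal projection that replaces each entry by its box average. Put $\tilde\Lambda(g)=\log\sum_te^{(\Pi Ag)_t}$. As in (6),

$$\operatorname{softmax}(Ex)\cdot Ev=\mathcal O(\tilde\Lambda)+\rho\tilde\sigma^2 .$$

We will apply Lemma 2 to $\Lambda$ and $\tilde\Lambda$.

*Step 1: interpolation.* For $0\le\theta\le1$, let $z^\theta=\Pi x+\theta(I-\Pi)x$ and write $z_t^\theta=a_t^\theta\cdot g$. Averaging (3) shows that the entries of $\Sigma,\Pi\Sigma,\Sigma\Pi,\Pi\Sigma\Pi$ all lie between $-C$ and $L+C$. So Lemma 3(a) applies uniformly to $w^\theta=w^{z^\theta}$.

Put $\Lambda_\theta=\log\mu_{z^\theta}(\mathbb T)$. At $\theta=0$ and $\theta=1$, it differs by constants from $\tilde\Lambda$ and $\Lambda$ respectively. With brackets now referring to $w^\theta$, define

$$\dot a_t=\partial_\theta a_t^\theta,\qquad u=\langle\dot a_t\rangle=A(I-\Pi)w^\theta .$$

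Then

$$\partial_\theta\Lambda_\theta=u\cdot g-\langle\dot a_t\cdot a_t^\theta\rangle,\qquad \operatorname{div}u=\langle\dot a_t\cdot a_t^\theta\rangle-u\cdot\nabla\Lambda_\theta .$$

For any polynomial $\varphi(g)$, Gaussian integration by parts therefore gives

$$\mathbb E[\varphi\,\partial_\theta\Lambda_\theta]=\mathbb E[u\cdot\nabla\varphi]-\mathbb E[\varphi\,u\cdot\nabla\Lambda_\theta]. \tag{7}$$

The variable $Z=|u|^2+|\nabla\Lambda_\theta|^2$ is at most $C\langle1+L(s,t)\rangle$, so $\|Z\|_r\le Cr$. Choose $M=C'r^3$ with $C'$ large enough that $\|Z\|_r\le M/3$ and that $\Lambda,\tilde\Lambda$ are both $(M,r)$-regular. By (2),

$$\mathbb E[|u|^2|\nabla\Lambda_\theta|^2]\le M\,\mathbb E|u|^2+M^2e^{-r}.$$

Integrate (7) over $\theta$, and maximize over centered $\varphi$ of degree at most $M$ with $\|\varphi\|_2=1$. Such polynomials satisfy $\mathbb E|\nabla\varphi|^2\le M$. We obtain

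$$\sum_{1\le m\le M}\|(\Lambda-\tilde\Lambda)_m\|_2^2\le CM\sup_\theta\mathbb E|u|^2+CM^2e^{-r}. \tag{8}$$

*Step 2: the size of $u$.* Put $\nu=(I-\Pi)w^\theta$, so that $|u|^2=\sum_\xi p(\xi)|\hat\nu(\xi)|^2$. Split the sum into bands $2^{l-1}\le\|\xi\|_\infty<2^l$, for $1\le l\le J$.

If $l>j$, Cauchy–Schwarz gives $S_l(\Pi w^\theta)\le S_l(w^\theta)$. By (4), the band contributes at most $CS_l(w^\theta)$.

If $l\le j$, we use that $\nu$ has mass zero on each box. Let $B(t)\in\mathcal D_j$ be the box containing $t$. Define the vector-valued measure

$$\chi=\sum_tw_t^\theta\ \operatorname*{avg}_{s\in B(t)}\ (t-s)\int_0^1\delta_{s+a(t-s)}\,da,$$

where $s$ runs over grid points and $\delta_y$ is a point mass at $y$. Then $\hat\nu(\xi)=2\pi i\,\xi\cdot\hat\chi(\xi)$. Each component of $\chi$ has total variation at most $2^{-j}w^\theta(B)$ on each $B\in\mathcal D_j$. Applying (4) to these components bounds the band by $C4^{l-j}S_l(w^\theta)$.

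Since $0<D(\tau-\delta)<2$, Lemma 3(a) yields

$$\mathbb E|u|^2\le C\sum_l\min\{1,4^{l-j}\}\,2^{-lD(\tau-\delta)}\le Ck^{-\tau+\delta}.$$

By (8) and Lemma 2, the error is at most $CM^4(k^{-\tau+\delta}+e^{-r})$. Set $r=2+\lceil\log k\rceil$. The powers of $\log k$ are absorbed because $\delta$ is arbitrary. ∎

### 3.4 Proof that Gaussian projections need a growing dimension

**Theorem 4.** *Let $\beta<1$ and $6\le k\le n/4$, and let $E$ have independent $N(0,1/k)$ entries. Put $k_*=\max\{1,k/\log(n/k)\}$. Then*

$$c\bar\rho^2k_*^{-\tau-\delta}\le\mathbb E_E\operatorname{err}(E)\le Ck_*^{-\tau+\delta}.$$

*In particular, if $\bar\rho\ne0$, the dimension needed for any sufficiently small fixed error is $\Theta(\log n)$.*

*Proof.* We use a leave-one-out calculation; see Dereziński et al. (2020) for related formulas. In the real Fourier basis, the nonzero columns of $EA$ are, up to a common factor, $\sqrt{p_i}\,y_i$ with $y_i$ independent standard Gaussian vectors in $\mathbb R^k$. By the Sherman–Morrison formula,

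$$1-P_{ii}=\frac1{1+p_iY_i},\qquad Y_i=y_i^TH_i^{-1}y_i,\qquad H_i=\sum_{l\ne i}p_ly_ly_l^T .$$

Put $\kappa=\log(n/k)/k$. We claim that $\mathbb EY_i^{-1}\le C\kappa$ and $\mathbb EY_i\le C/\kappa$.

For the first claim, let $u$ be the component of $y_i$ orthogonal to all $y_l$ with $l\le k/2$ and $l\ne i$. Then $|u|^2$ is chi-squared with at least $k/2$ degrees of freedom. Cauchy–Schwarz gives $Y_i\ge|u|^4/(u^TH_iu)$. Therefore

$$\mathbb EY_i^{-1}\le\mathbb E|u|^{-2}\sum_{l>k/2}p_l\le C\kappa .$$

For the second, split the indices $l\ne i$ into consecutive groups of size $2k+1$, discarding the remainder. Then $H_i\succeq\sum_mq_mW_m$, where $q_m\ge c/(mk)$ and each $W_m$ is Wishart with $2k+1$ degrees of freedom. We have $\mathbb E\operatorname{tr}W_m^{-1}=1$. Convexity of the trace of the inverse gives

$$\mathbb EY_i=\mathbb E\operatorname{tr}H_i^{-1}\le\Big(\sum_mq_m\Big)^{-1}\le C/\kappa .$$

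The two claims and Jensen's inequality show that $\mathbb E(1-P_{ii})\asymp\min\{1,\kappa/p_i\}$. Thus

$$\mathbb E_ET(E)=\sum_ip_ib_i\,\mathbb E(1-P_{ii})\asymp\sum_i\frac{b_i}{\max\{i,k_*\}} .$$

By Lemma 4, this lies between $ck_*^{-\tau-\delta}$ and $Ck_*^{-\tau+\delta}$. Apply Theorem 1 with $r=2+\lceil\log k_*\rceil$ and $M_r\le Cr^3$, and absorb the logarithms as before. ∎

### 3.5 Proof that compression fails above the transition

**Theorem 5.** *If $\beta>1$, there is $c=c(D,\beta)>0$ such that every $k\times n$ matrix with $1\le k\le cn$ satisfies*

$$\operatorname{err}(E)\ge c\bar\rho^2\log(n/k).$$

*Proof.* We first check the familiar fact that $w$ has large atoms. Make the positions the leaves of a binary tree by halving one coordinate at a time, and let $z$ be the branching random walk of Section 2. By (3), $\operatorname{Cov}z\le\Sigma+C_0$ entrywise.

Let $G\sim N(0,C_0)$ be independent of $x$. Apply Kahane's inequality with $\Phi(u)=\exp(-\varepsilon n^{1+\beta^2}e^{-h_n}u)$. Since $\sigma^2=2\beta^2\log n+O(1)$, it gives

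$$\mathbb E\exp\Big(-\varepsilon e^{-h_n}\sum_te^{z_t}\Big)\le\mathbb E\exp\Big(-c\varepsilon e^{G-h_n}\sum_te^{x_t}\Big).$$

The left side tends to 1 as $\varepsilon\to0$, uniformly in $n$. So $e^{-h_n}\sum_te^{x_t}$ is tight. Also $\max_tx_t\ge h_n-C$ with probability at least $3/4$. Together these give $\max_tw_t\ge c$ with probability at least $1/2$, and hence $\mathbb ES_j(w)\ge c$ for every $j$.

By (4), it follows that $b_1+\dots+b_m\ge c_1m-1$ for every $m<n$. Replace by zero the $k$ numbers $b_i$ that belong to the largest eigenvalues $p_ib_i$, and call the result $b_i'$. Since $b_i\le1$, the partial sums of the $b_i'$ are at least $c_1m-1-k$. Summation by parts gives

$$T_k\ge c\sum_{i<n}\frac{b_i'}{i}\ge c\sum_{m<n}\frac{(c_1m-1-k)_+}{m(m+1)}\ge c'\log(n/k)$$

when $k/n$ is below a small constant. Theorem 1 finishes the proof. ∎

## 4. Conclusion

In this paper I showed that the best projection for attention on Gaussian inputs is governed by the spectrum of $\Gamma$. For $1/f$ signals with $\beta<1$ and $\bar\rho\ne0$, mean squared error $\varepsilon$ at every resolution requires dimension $\varepsilon^{-1/\tau+o(1)}$. Average pooling with a bias achieves this dimension, and no learned projection or nonlinear decoder improves the exponent. Gaussian projections need order $\log n$ rows, and for $\beta>1$ every projection needs order $n$ rows. The results do not decide the critical value $\beta=1$, the exact subpolynomial factors, or the case of non-Gaussian inputs.
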